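# Learning Makarov Bounds without Learning the Maximizer: A Rate-Optimal Orthogonal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarov bounds describe what observational data can reveal about the conditional distribution of a treatment effect. The AU-learner of Melnychuk, Feuerriegel and van der Schaar estimates them with a Neyman-orthogonal loss, but its quasi-oracle guarantee requires an accurate estimate of the point where a supremum is attained. We show that this requirement is costly: if the outcome distributions are estimated with Hellinger error $\varepsilon$, the AU-learner can have bias $\varepsilon^{4/3}$, even for normal outcomes. As a remedy, we propose the *LS-learner*, which averages the pseudo-outcome over small changes of location and scale. We prove that averaging over these two parameters makes the bias second order in Hellinger distance, up to logarithms, without a margin or curvature condition. If the target bound has smoothness $s$ and the propensity error is $\rho$, the nuisance remainder is $\rho\varepsilon+\varepsilon^{2s/(s+1)}$ up to logarithms. A minimax lower bound shows that no learner does better. For smooth targets, the Hellinger rate needed for root-$n$ estimation thus drops from $n^{-3/8}$ to arbitrarily close to $n^{-1/4}$.

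## 1 Introduction

A therapy that helps on average can still harm many patients. To judge this risk, one needs the conditional distribution of the treatment effect (CDTE). Data determine the CDTE only up to the Makarov bounds [2, 3]. Melnychuk, Feuerriegel and van der Schaar [1] proposed an orthogonal learner for these bounds, the *AU-learner*. Their main theorem shows that it is Neyman-orthogonal and quasi-oracle efficient.

How accurate must the first stage be for this to hold? A Makarov bound is the supremum of a difference of two cumulative distribution functions (CDFs). The remainder in [1, Theorem 2] contains the error of the estimated *maximizer*, which is assumed to be $o_{\mathbb P}(n^{-1/4})$. Yet first-stage models are usually fitted by likelihood, which controls the Hellinger distance. In this paper, we determine the best possible remainder in terms of that distance.

### 1.1 Challenges

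Challenge ① is that a maximizer is **harder to learn** than a distribution. Near a tie, a tiny error moves it far. Even at a unique, nondegenerate maximum, the AU-learner can have bias $\varepsilon^{4/3}$ (Proposition 1).

Challenge ② is that the supremum runs over a **continuum**. Existing smoothing theory treats maxima of finitely many regression functions, whereas here the competing points can be arbitrarily close together.

Challenge ③ is that the bias may be **unavoidable**. Deciding this requires a lower bound for all learners.

### 1.2 Our contributions

1. We prove that the bias due to the maximizer, averaged over a box of locations and scales of width $w$, is at most of order $\varepsilon^2\log^3(1/\varepsilon)/w$ (Theorem 1). No uniqueness, margin or curvature is needed.
2. We derive the *LS-learner* (location–scale). It is Neyman-orthogonal for all continuous outcome distributions. For a target of smoothness $s$, its remainder is $\rho\varepsilon+\varepsilon^{2s/(s+1)}$ up to logarithms (Theorem 2). This beats the AU-learner's $\varepsilon^{4/3}$ for every $s>2$.
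3. We show that this remainder is minimax optimal, up to logarithms, for every $s\ge1$ (Theorem 3).

## 2 Related Work

**Estimation of Makarov bounds.** Plug-in estimators go back to Fan and Park [3]. Population-level bounds with covariates are studied by Kallus [4] for binary outcomes, and by Semenova [5], Ji, Lei and Spector [6], and Fava [7]. Yan et al. [8] treat path-specific effects. The dual bounds of [6] remain valid under a wrong outcome model. The rates at which the estimators of [5, 6, 8] reach the *sharp* bound rest on margin conditions. The closest work is the covariate-conditional learner of [1], whose pseudo-outcome we build on.

**Smoothing of irregular functionals.** Whitehouse et al. [9] apply softmax smoothing to a maximum of finitely many regressions. With a bounded density of the optimality gaps, they require an $L_2$ rate faster than $n^{-3/8}$. Levy and van der Laan [10] smooth the CDF of the conditional average treatment effect with higher-order kernels. They note that the remainder scales with the inverse bandwidth, and that high orders bring the required sup-norm rate close to $n^{-1/4}$. We borrow this device. Their nonsmoothness comes from one scalar threshold, and the new difficulty here is to control an entire supremum.

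**Proof techniques.** Theorem 1 adapts the idea behind the isolation lemma [11] and the winner gap of smoothed analysis [12]. There, every coefficient of a discrete problem is perturbed; we have only two parameters for a continuum. The passage from bias to risk follows [13]. Our lower bound uses the structure-agnostic framework and random-sign mixtures of [14, 15].

**Research gap.** We know of no earlier learner for Makarov bounds with an optimal remainder stated in terms of the Hellinger and propensity errors alone.

## 3 Makarov Bounds over Locations and Scales

**Problem setup.** We observe i.i.d. copies of $Z=(X,A,Y)$ with $A\in\{0,1\}$, and assume consistency and exchangeability. The nuisance functions are $\eta=(\pi,F_0,F_1)$, where $\pi(x)=\mathbb P(A=1\mid x)$ and $F_a(y\mid x)=\mathbb P(Y\le y\mid x,A=a)$. An estimate $\hat\eta$ is fitted on an independent sample and treated as fixed. Throughout, $F_a$ and $\hat F_a$ are continuous in $y$, and $\pi,\hat\pi\in[\kappa,1-\kappa]$ for some $\kappa>0$. We often suppress $x$.

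**Partial identification.** For $\delta\in\mathbb R$ and $c>0$, define
$$
D_{\delta,c}(z)=F_1(cz+\delta)-F_0(z),\qquad L(\delta,c\mid x)=\max_{z\in[-\infty,\infty]}D_{\delta,c}(z).
$$
This is the lower Makarov bound on $\mathbb P(Y[1]-cY[0]\le\delta\mid x)$. The points $z=\pm\infty$ supply the rectifier used in [1]. **Our target is $L(\delta,1\mid x)$**, and other values of $c$ are only a tool. The upper bound is one minus the lower bound at $-\delta$ with the arms exchanged, so all results carry over to it.

Let $z^*$ and $\hat z$ be the smallest maximizers of $D_{\delta,c}$ and of its estimate $\hat D_{\delta,c}$. The *regret* is
$$
r(\delta,c\mid x)=D_{\delta,c}(z^*)-D_{\delta,c}(\hat z)\ge0 .
$$

**Working model and target risk.** Fix $B\ge1$ and a probability measure $\mu$ on $[-B,B]$, and write $\|b\|^2=\mathbb E\int b^2\,d\mu$. A uniform $\mu$ gives the continuous ranked probability score (CRPS) used in [1]. A point mass gives a single threshold, such as $\delta=0$.

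The working model $\mathcal G$ is a closed convex set of functions $g(\delta,V)$, where $V$ is a function of $X$. The choice $V=X$ is the setting of [1], and a constant $V$ gives population-level bounds. We set
$$
\bar L(\delta,c)=\mathbb E[L(\delta,c\mid X)\mid V],\qquad g_*=\arg\min_{g\in\mathcal G}\|L(\cdot,1\mid X)-g\|.
$$

**Nuisance errors.** Let $H(x)^2=\sum_{a}\int\big(\sqrt{d\hat F_a}-\sqrt{dF_a}\big)^2$, so that $H\le2$. Let $\varepsilon\in(0,2]$ and $\rho\ge0$ satisfy
$$
\big\|\mathbb E[H^2\mid V]\big\|\le\varepsilon^2,\qquad \big\|\mathbb E[(\hat\pi-\pi)^2\mid V]\big\|\le\rho^2. \tag{1}
$$
These are $L_4$ errors when $V=X$, as in [1], and $L_2$ errors when $V$ is constant.

Write $\langle v\rangle=\min(v,1-v)$. We call a CDF *$(K,B)$-regular* if its quantile function $Q$ is locally absolutely continuous with $Q'>0$ and, for every $v\in(0,1)$,
$$
Q'(v_1)\le K\,Q'(v_2)\ \text{ for all } v_1,v_2\in\big[v-\tfrac{\langle v\rangle}2,\,v+\tfrac{\langle v\rangle}2\big],\qquad |Q(v)|\le B\log\frac{e}{\langle v\rangle}.
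$$

**Assumption 1 (Regular shape).** For every $x$ and $a$, at least one of $F_a(\cdot\mid x)$ and $\hat F_a(\cdot\mid x)$ is $(K,B)$-regular.

Regular distributions include log-concave ones, finite normal mixtures, and all densities bounded above and below on a compact interval. They also include bi-Lipschitz normalizing flows with a normal base. The assumption can therefore be enforced on the *estimate*, with no shape condition on the truth.

**Assumption 2 (Smoothness of the target).** For some $s\ge1$ and $\Lambda>0$, there are square-integrable functions $b_j(\delta,V)$ such that, for all $t\in\mathbb R^2$ with $|t|_\infty\le1/2$,
$$
\Big\|\bar L(\cdot+t_1,1+t_2)-\sum_{j_1+j_2<s}t_1^{j_1}t_2^{j_2}\,b_j\Big\|\le\Lambda|t|_\infty^{s}.
$$

This assumption does not involve $\hat\eta$. We verify it in three cases in Appendix A.5:

- (i) It holds with $s=1$ if $F_1$ has a density $f_1$ with $(1+|y|)f_1(y\mid x)$ bounded.
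- (ii) It holds for every $s$, with $V=X$, for normal outcomes whose parameters lie in a compact set on which the two variances differ.
- (iii) It holds for outcomes of *arbitrary* shape if their location and scale vary smoothly enough across the patients who share a value of $V$.

## 4 An LS-learner for estimating Makarov bounds

### 4.1 The AU-learner

At $c=1$, the following is the fully corrected pseudo-outcome of [1]:
$$
\varphi(\delta,c,Z;\hat\eta)=\hat D_{\delta,c}(\hat z)+\frac{A}{\hat\pi}\Big(\mathbb 1\{Y\le c\hat z+\delta\}-\hat F_1(c\hat z+\delta)\Big)-\frac{1-A}{1-\hat\pi}\Big(\mathbb 1\{Y\le\hat z\}-\hat F_0(\hat z)\Big).
$$
Its bias splits into the regret and a product term, as is familiar from dual bounds [6].

**Lemma 1 (Bias).** *We have $\mathbb E[\varphi(\delta,c,Z;\hat\eta)\mid X]=L(\delta,c\mid X)-r(\delta,c\mid X)+b$, where*
$$
|b|\le\kappa^{-1}|\hat\pi-\pi|\sum_a\sup_y|\hat F_a-F_a|\le2\kappa^{-1}|\hat\pi-\pi|\,H .
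$$

**Shortcomings.** If $z^*$ is finite and the densities are Lipschitz, then $r\lesssim(\hat z-z^*)^2$. This is the origin of the maximizer term in [1, Theorem 2]. It is not of second order in the nuisance error.

**Proposition 1 (Bias of the AU-learner).** *In each setting below, there is a distribution that satisfies Assumption 1, and Assumption 2 for every $s$, together with estimates having $\hat\pi=\pi$ and $\varepsilon\to0$, such that*
$$
\big\|\mathbb E[\varphi(\cdot,1,Z;\hat\eta)\mid V]-\bar L(\cdot,1)\big\|\gtrsim\varepsilon^{4/3}.
$$

- *(a) There are no covariates, the outcomes are normal, and $\mu$ is the point mass at $0$.*
- *(b) $V$ is constant and $\mu$ is uniform on $[5/16,7/16]$.*

*Proof.* See Appendix A.4.

The AU-learner thus needs $\varepsilon\lesssim n^{-3/8}$ to reach the root-$n$ rate, however smooth the target is.

### 4.2 Averaging over location and scale

Our first main result says that the regret cannot be large for many pairs $(\delta,c)$ at once.

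**Theorem 1 (Second-order regret on average).** *Under Assumption 1, for every $x$, $|\delta_0|\le B$ and $0<w\le1/2$,*
$$
\frac1{w^2}\int_{\delta_0-w}^{\delta_0+w}\int_{1-w}^{1+w}r(\delta,c\mid x)\,dc\,d\delta\;\le\;C\,KB\,\frac{H(x)^2\log^3\big(10/H(x)\big)}{w},
$$
*where $C$ is a universal constant.*

*Proof.* See Appendix A.2.

To see why, view $L(\delta,c)$ as the maximum of $F_1(y)-F_0(z)$ along the line $y=cz+\delta$. A large regret requires two nearly optimal points on that line. Rotating the line about a point between them improves one and worsens the other, so the near-tie survives only for a few slopes.

**Orthogonal learner (LS-learner).** Let $k$ be a bounded function on $[-1,1]^2$ with integral one and vanishing moments of total orders $1,\dots,\lceil s\rceil-1$. For $0\le w\le1/2$, define
$$
\varphi_w(\delta,Z;\hat\eta)=\int k(t)\,\varphi(\delta+wt_1,1+wt_2,Z;\hat\eta)\,dt,\qquad 
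\mathcal L_w(g,\hat\eta)=\mathbb E\int(\varphi_w-g)^2\,d\mu .
$$

> **Algorithm 1 (LS-learner).**
> 1. *First stage.* Fit $\hat\eta$ on one part of the data.
> 2. Compute $\varphi_w(\cdot,z_i;\hat\eta)$ on the other part.
> 3. *Second stage.* Obtain $\hat g$ by minimizing the empirical version of $\mathcal L_w(\cdot,\hat\eta)$ over $\mathcal G$.

The choice $w=0$ gives the AU-learner, and no additional nuisance function is needed for $w>0$. Moreover, $|\varphi_w|\le\|k\|_1(1+1/\kappa)$ for every $w$, so the variance stays bounded as $w\to0$.

**Corollary 1 (Efficient influence function).** *Let $w>0$ and $|\delta|\le B$, and let all $F_a(\cdot\mid x)$ be $(K,B)$-regular. Then $\Psi_w=\mathbb E\int k(t)L(\delta+wt_1,1+wt_2\mid X)\,dt$ is pathwise differentiable with efficient influence function $\varphi_w(\delta,Z;\eta)-\Psi_w$. The sets of maximizers may be infinite.*

### 4.3 Theoretical properties of the LS-learner

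We can now state our improvement of [1, Theorem 2].

**Theorem 2 (Neyman-orthogonality and quasi-oracle efficiency).**

1. ***Neyman-orthogonality.*** *Let $\eta_\lambda=\eta+\lambda(\hat\eta-\eta)$. Without Assumptions 1 and 2, for every $w\in[0,1/2]$ and $g\in\mathcal G$,*
$$
\frac{d}{d\lambda}D_g\mathcal L_w(g_*,\eta_\lambda)[g-g_*]\Big|_{\lambda=0+}=0 .
$$
2. ***Quasi-oracle efficiency.*** *Under Assumptions 1 and 2, for $0<w\le1/2$ and any $\hat g\in\mathcal G$,*
$$
\|\hat g-g_*\|^2\le2\big\{\mathcal L_w(\hat g,\hat\eta)-\mathcal L_w(g_*,\hat\eta)\big\}+C\|k\|_\infty^2\Big(\rho\varepsilon+\Lambda w^s+\frac{\varepsilon^2\log^3(10/\varepsilon)}{w}\Big)^2, \tag{2}
$$
*where $C$ depends only on $K,B,\kappa$. For $w=\min\{1/2,(\varepsilon^2\log^3(10/\varepsilon))^{1/(s+1)}\}$, the remainder in parentheses is at most a constant, depending on $s$ and $\Lambda$, times*
$$
\rho\varepsilon+\varepsilon^{2s/(s+1)}\log^{3s/(s+1)}(10/\varepsilon). \tag{3}
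$$

*Proof.* See Appendix A.3.

The first term of (2) is the second-stage term of [1]. It is at most twice the excess risk of a least-squares regression with bounded responses. If that risk is of order $e_n^2$, one can take $w=e_n^{1/s}$ without knowing $\varepsilon$. The oracle rate $e_n$ is then attained whenever $\rho\varepsilon\lesssim e_n$ and $\varepsilon^2\log^3(10/\varepsilon)\lesssim e_n^{1+1/s}$.

**Analytic targets.** Suppose Assumption 2 holds for all integers $s$ with $\Lambda=\Lambda_0^s$ and $\Lambda_0\ge1$. Take $w=1/(2\Lambda_0)$ and $s=\lceil2\log_2(10/\varepsilon)\rceil$. Let $k(t)=k_1(t_1)k_1(t_2)$, where $k_1(u)=\sum_{j<s}(j+\frac12)P_j(0)P_j(u)$ and the $P_j$ are the Legendre polynomials. Then $\|k\|_\infty\le s^4$, and (2) gives the fully second-order remainder $\rho\varepsilon+\varepsilon^2$ up to logarithms.

**Corollary 2 (Efficient estimation).** *Let $V$ be constant, let $\mu$ be the point mass at $\delta$, and let Assumptions 1 and 2 hold. Suppose that $D_{\delta,1}$ has a unique maximizer almost surely, and that*
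$$
\rho\to0,\qquad \rho\varepsilon=o(n^{-1/2}),\qquad \varepsilon^2\log^3(10/\varepsilon)=o\big(n^{-(s+1)/(2s)}\big).
$$
*With $w$ as in (3), $\mathbb P_n\varphi_w(\delta,Z;\hat\eta)=\mathbb P_n\varphi(\delta,1,Z;\eta)+o_{\mathbb P}(n^{-1/2})$. The estimator thus has the efficient influence function of [1, Theorem 1].*

Up to logarithms, the required Hellinger rate is $n^{-1/4-1/(4s)}$. The next result shows that no learner can work with less.

**Theorem 3 (Minimax optimality).** *Let $s\ge1$, $0<\varepsilon\le1$ and $0\le\rho\le1/2$. Let $\mu$ be any probability measure on $[5/16,7/16]$, and let $V$ be either constant or equal to $X$. There are an estimate $\hat\eta$ and a working model $\mathcal G$, with one curve for each of at most two subgroups, such that for every $n$*
$$
\inf_{\hat g}\sup_{\mathbb P}\ \mathbb E_{\mathbb P}\|\hat g-g_*\|\ \ge\ c_s\big(\rho\varepsilon+\varepsilon^{2s/(s+1)}\big).
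$$
*The infimum is over all estimators based on $\hat\eta$ and $n$ observations. The supremum is over distributions with $(2,1)$-regular outcome CDFs and $\pi\in[1/4,3/4]$ that satisfy (1) and Assumption 2 with $\Lambda=\Lambda_s$. The constants $c_s,\Lambda_s>0$ depend only on $s$.*

*Proof.* See Appendix A.4.

Shifting the treated outcome moves the interval $[5/16,7/16]$, so the result also covers $\delta=0$.

## 5 Discussion

**Role of smoothness.** Theorem 2 trades the assumption of an accurately estimated maximizer for smoothness of the estimand. Theorem 3 shows that some such condition is necessary, since for $s=1$ every learner has a first-order remainder. Ties that occur with positive probability typically force $s=1$. Kinks of $\bar L$, for example where a bound leaves zero, also limit $s$.

**Limitations.** The upper and lower bounds differ by a logarithmic factor, and the bandwidth uses $s$. For $s>2$ the kernel takes negative values, so the one-sided validity of dual bounds [6] is lost. We analyze the CRPS loss and not the $W_2^2$ loss of [1]. For uniform $\mu$, inverting a CDF-valued $\hat g$ gives quantile bounds, truncated to $[-B,B]$, with mean Wasserstein-1 error at most $2B\|\hat g-g_*\|$. We report no experiments.

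**Conclusion.** Averaging over location and scale removes the maximizer from the error bound for Makarov bounds and yields the optimal dependence on the nuisance errors.

## A Proofs

### A.1 Bias of the pseudo-outcome

**Proof of Lemma 1.** Put $e_1=(F_1-\hat F_1)(c\hat z+\delta)$ and $e_0=(F_0-\hat F_0)(\hat z)$. Since $\hat D(\hat z)=D(\hat z)-e_1+e_0$,
$$
\mathbb E[\varphi\mid X]=\hat D(\hat z)+\frac{\pi}{\hat\pi}e_1-\frac{1-\pi}{1-\hat\pi}e_0=D(\hat z)+(\pi-\hat\pi)\Big(\frac{e_1}{\hat\pi}+\frac{e_0}{1-\hat\pi}\Big).
$$
Here $D(\hat z)=L-r$. By Cauchy–Schwarz, the total variation distance in each arm is at most $H$. ∎

### A.2 Second-order regret on average

**Proof of Theorem 1.** Fix $x$ and assume $H>0$, since otherwise $r=0$. Identify $(\delta,c)$ with the line $y=cz+\delta$, and regard $D=F_1(y)-F_0(z)$ as a function on the plane. Let $\mathcal B$ be the box of integration. We bound the larger quantity
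$$
T=\{D(z^*)-D(\hat z)\}+\{\hat D(\hat z)-\hat D(z^*)\}\ge r .
$$
Both brackets are nonnegative. Hence both $z^*$ and $\hat z$ are within $T$ of optimal, for $D$ as well as for $\hat D$.

Let $I_0$ be the interval between $z^*$ and $\hat z$, and let $I_1=cI_0+\delta$. Then
$$
T\le\sum_a|\hat F_a(I_a)-F_a(I_a)|\le2H. \tag{4}
$$
Put $\tau_0=2560KH^2$. We claim that, for $\tau_0\le\tau<2H$,
$$
\operatorname{area}\{(\delta,c)\in\mathcal B:\tau<T\le2\tau\}\le C\,KB\,w\,\frac{H^2}{\tau}\log^2\frac{10}{H}. \tag{5}
$$
The theorem follows from (5). The lines with $T\le\tau_0$ contribute at most $4w^2\tau_0$ to $\iint_{\mathcal B}T$. The others fall into $O(\log(10/H))$ dyadic ranges, and each range contributes at most $2\tau$ times the right side of (5).

To prove (5), take a line with $\tau<T\le2\tau$. By (4), some arm $a$ has $|\hat F_a(I_a)-F_a(I_a)|>\tau/2$. We bound the area separately for each arm. Because $T$ and $H$ are symmetric in the truth and the estimate, we may assume that $F_a$ is the regular CDF. Let $Q$ be its quantile function.

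*Step 1: the two points are well separated in rank.* Let $\nu$ be the measure $(\sqrt{d\hat F_a}-\sqrt{dF_a})^2$, whose mass is at most $H^2$. For any Borel set $I$, the triangle inequality in $L_2$ gives $|\hat F_a(I)^{1/2}-F_a(I)^{1/2}|\le\nu(I)^{1/2}$. Therefore
$$
|\hat F_a(I)-F_a(I)|\le2\sqrt{F_a(I)\nu(I)}+\nu(I). \tag{6}
$$
Let $v\le v'$ be the ranks of the endpoints of $I_a$, that is, the values of $F_a$ there. Set $\beta=v'-v$ and $d=\min(\beta,1-\beta)$. Take $I=I_a$ if $\beta\le1/2$ and $I=I_a^c$ otherwise, and write $M=\nu(I)$. The left side of (6) is the same for both choices, so $\tau/2<2\sqrt{dM}+M$. Since $M\le H^2\le\tau/4$, we obtain
$$
\tau^2<64\,dM. \tag{7}
$$
In particular, $d>0$.

*Step 2: choice of a pivot.* Choose $j\ge1$ with $2^{-j}\le\beta/2<2^{1-j}$. The interval $[v+\beta/4,\,v'-\beta/4]$ contains a point $i2^{-j}$ with $0<i<2^j$. Define
$$
N_{ij}=\{y:|F_a(y)-i2^{-j}|\le2^{2-j}\},\qquad M_{ij}=\nu(N_{ij}).
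$$
We have $I_a\subset N_{ij}$. If $\beta>1/2$, then $2^{2-j}\ge1$ and $N_{ij}=\mathbb R$. In both cases $M\le M_{ij}$.

For fixed $j$, a point lies in at most nine of the sets $N_{ij}$. Also, (7) gives $2^{2-j}>d>\tau^2/(64H^2)$. Hence
$$
\sum_iM_{ij}\le9H^2,\qquad j\le J:=2\log_2(16H/\tau)\le C\log(10/H). \tag{8}
$$
The arm-$a$ coordinate of a point means $z$ if $a=0$ and $y$ if $a=1$. The *pivot* $o=(z_0,y_0)$ is the point of the line whose arm-$a$ coordinate is $Q(i2^{-j})$. It lies strictly between the two maximizers.

*Step 3: a small rotation breaks the tie.* Consider the lines through $o$ with slope $c'>0$. Let $R_+(c')$ and $R_-(c')$ be the maxima of $D$ over the half-lines $z\ge z_0$ and $z\le z_0$. Since $F_1$ is nondecreasing, $R_+$ is nondecreasing and $R_-$ is nonincreasing. Thus $\Gamma_o=R_+-R_-$ is nondecreasing. Our line has a point within $2\tau$ of optimal on each side of $o$, so
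$$
|\Gamma_o(c)|\le2\tau. \tag{9}
$$
Put $\theta=2560KM_{ij}/\tau$, which is at most one. We show that
$$
\Gamma_o(ce^{\theta})>2\tau\quad\text{or}\quad\Gamma_o(ce^{-\theta})<-2\tau. \tag{10}
$$

The number $d$ is the distance between $v$ and $v'$ on the circle $\mathbb R/\mathbb Z$, so $d\le\langle v\rangle+\langle v'\rangle$. One of the two maximizers, call it $p$, therefore has a rank $v''$ with $\langle v''\rangle\ge d/2$. In particular, $p$ is a finite point.

Let $q_0$ be the infimum of $Q'$ over $[v''-d/4,\,v''+d/4]$. By regularity, $q_0\le Q'\le Kq_0$ on this interval. The ranks of $p$ and $o$ differ by at least $\beta/4\ge d/4$. Their arm-$a$ coordinates therefore differ by at least $q_0d/4$.

Rotate the line about $o$, to slope $ce^\theta$ if $p$ is to the right of $o$ and to slope $ce^{-\theta}$ otherwise. Move $p$ onto the new line by changing only its arm-$a$ coordinate. The offset of that coordinate from the pivot is multiplied by $e^{\theta}$ or $e^{-\theta}$, so $p$ stays on the same side of $o$. On either side, $y$ increases if $a=1$, and $z$ decreases if $a=0$. The displacement is at least
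$$
(1-e^{-\theta})\,q_0d/4\ge\theta q_0d/8 .
$$
Because $Q'\le Kq_0$ within distance $d/4$ of $v''$, the rank changes by at least $\theta d/(8K)$. By (7), the value of $D$ thus increases by at least
$$
\frac{\theta d}{8K}=\frac{320\,M_{ij}\,d}{\tau}\ge5\tau .
$$
The maximum on the side of $p$ is now at least $L(\delta,c)+3\tau$. By monotonicity, the maximum on the other side is at most $L(\delta,c)$. This proves (10).

*Step 4: counting lines.* Fix $(a,i,j)$, which determines $\theta$, and fix $o$. By monotonicity of $\Gamma_o$, the values of $\log c$ satisfying (9) form an interval. Those that also satisfy (10) lie within $\theta$ of one of its endpoints. The slopes $c\in[1/2,3/2]$ with both properties thus have measure at most $3\theta$.

It remains to integrate over the free coordinate of $o$. Note that $|Q(i2^{-j})|\le2Bj$.

- If $a=0$, then $z_0=Q(i2^{-j})$ is fixed and $y_0=cz_0+\delta$. We have $d\delta\,dc=dy_0\,dc$. Over $\mathcal B$, the coordinate $y_0$ stays in an interval of length $2w(1+|z_0|)$.
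- If $a=1$, then $y_0=Q(i2^{-j})$ is fixed and $z_0=(y_0-\delta)/c$. We have $d\delta\,dc=c\,dz_0\,dc$. Over $\mathcal B$, the coordinate $z_0$ stays in an interval of length $4w(1+|y_0|+B)$.

In both cases, Fubini's theorem bounds the area of the lines assigned to $(a,i,j)$ by $CwBj\theta$. By (8), the total area is at most
$$
\sum_a\sum_{j\le J}\sum_i C\,wBj\,\frac{KM_{ij}}{\tau}\le C'KBw\,\frac{H^2J^2}{\tau}.
$$
This is (5). ∎

### A.3 Influence function, orthogonality and quasi-oracle efficiency

**Proof of Corollary 1.** Let $d\mathbb P_\lambda=(1+\lambda h)\,d\mathbb P$ with $h$ bounded and of mean zero. The nuisance functions of $\mathbb P_\lambda$ and $\mathbb P$ differ by $O(|\lambda|)$, uniformly in $x$, both in propensity and in Hellinger distance. Apply Lemma 1 and Theorem 1 with $\mathbb P_\lambda$ as the truth and $\eta$ as the regular estimate. This gives
$$
\Psi_w(\mathbb P_\lambda)=\mathbb E_{\mathbb P_\lambda}\varphi_w(\delta,Z;\eta)+O\big(\lambda^2\log^3(1/|\lambda|)\big).
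$$
The derivative at zero is therefore $\mathbb E[(\varphi_w-\Psi_w)h]$. These scores are dense in the nonparametric tangent space, so this gradient is the efficient one. ∎

**Proof of Theorem 2.** Write $m(\hat\eta)=\mathbb E[\varphi_w(\cdot,Z;\hat\eta)\mid V]$. Up to a term free of $g$, the loss $\mathcal L_w(g,\hat\eta)$ equals $\|m(\hat\eta)-g\|^2$.

*1. Neyman-orthogonality.* We have
$$
D_g\mathcal L_w(g_*,\eta_\lambda)[g-g_*]=-2\langle m(\eta_\lambda)-g_*,\,g-g_*\rangle,
$$
so it suffices to show that $\|m(\eta_\lambda)-m(\eta)\|=o(\lambda)$. The term $b$ in Lemma 1 is uniformly $O(\lambda^2)$.

For the regret, fix $(\delta,c,x)$ and set $\psi(\lambda)=\max_z\{D+\lambda(\hat D-D)\}(z)$. This function is convex and 2-Lipschitz on $\mathbb R$. If $z_\lambda$ is a maximizer at $\lambda$, then evaluating the objective for $2\lambda$ at $z_\lambda$ gives $\psi(2\lambda)\ge2\psi(\lambda)-D(z_\lambda)$. The regret $r_\lambda=\psi(0)-D(z_\lambda)$ thus satisfies
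$$
0\le r_\lambda\le\psi(0)-2\psi(\lambda)+\psi(2\lambda).
$$
The right side is at most $4\lambda$. It is also $o(\lambda)$, because $\psi$ has a right derivative at zero. Dominated convergence completes the argument.

*2. Quasi-oracle efficiency.* Put $m=m(\hat\eta)$ and $\bar L_1=\bar L(\cdot,1)$. Since $g_*$ is the projection of $\bar L_1$ onto $\mathcal G$, we have $\langle\bar L_1-g_*,\hat g-g_*\rangle\le0$. Expanding the square yields
$$
\|\hat g-g_*\|^2\le\mathcal L_w(\hat g,\hat\eta)-\mathcal L_w(g_*,\hat\eta)+2\langle m-\bar L_1,\hat g-g_*\rangle .
$$
The last term is at most $\frac12\|\hat g-g_*\|^2+2\|m-\bar L_1\|^2$. It remains to bound $\|m-\bar L_1\|$. By Lemma 1,
$$
m-\bar L_1=\int k(t)\big\{\bar L(\cdot+wt_1,1+wt_2)-\bar L_1\big\}dt+\mathbb E\Big[\int k\,b\,dt\,\Big|\,V\Big]-\mathbb E\Big[\int k\,r\,dt\,\Big|\,V\Big],
$$
where $b$ and $r$ are evaluated at $(\delta+wt_1,1+wt_2)$.

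For the first term, setting $t=0$ in Assumption 2 shows that the constant coefficient is $\bar L_1$. The kernel removes all other monomials. By Minkowski's inequality, this term has norm at most $\|k\|_1\Lambda w^s$.

For the second term, Cauchy–Schwarz, first conditionally on $V$ and then unconditionally, gives the bound $2\kappa^{-1}\|k\|_1\rho\varepsilon$.

For the third term, we use $r\ge0$ and Theorem 1. The function $h\mapsto h^2\log^3(10/h)$ is increasing on $(0,2]$. Distinguishing $H\le\varepsilon$ from $H>\varepsilon$ gives
$$
H^2\log^3(10/H)\le(H^2+\varepsilon^2)\log^3(10/\varepsilon).
$$
By (1), the third term has norm at most $CKB\|k\|_\infty\varepsilon^2\log^3(10/\varepsilon)/w$.

Since $\|k\|_1\le4\|k\|_\infty$, we obtain (2). Substituting $w$ gives (3). ∎

**Proof of Corollary 2.** By the bound on $\|m-\bar L_1\|$ above, the bias is $o(n^{-1/2})$. By Chebyshev's inequality, it then suffices to show that $\varphi_w(\delta,Z;\hat\eta)\to\varphi(\delta,1,Z;\eta)$ in $L_2$. Uniformly over $(\delta',c')$ in the box of width $w$ around $(\delta,1)$,
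$$
\sup_z|\hat D_{\delta',c'}(z)-D_{\delta,1}(z)|\le2H+\sup_z|F_1(c'z+\delta')-F_1(z+\delta)| .
$$
The right side tends to zero in probability, because $\varepsilon,w\to0$ and $F_1$ is a continuous CDF. The function $D_{\delta,1}$ is continuous on the compact set $[-\infty,\infty]$ and has a unique maximizer $z^*$. All estimated maximizers in the box therefore converge to $z^*$ in probability. Conditionally on $(X,A)$, the outcome has no atoms, so the indicators converge as well. Together with $\rho\to0$ and boundedness, this proves the claim. ∎

### A.4 Lower bounds

We use one explicit family. For $|u|\le1/8$, let $G_u$ have density $1-3u$ on $[0,1/4)$ and $1+u$ on $[1/4,1]$. This distribution is $(2,1)$-regular and affine in $u$. Its squared Hellinger distance to $G_0$ lies between $u^2/2$ and $3u^2$.

Let $F_1=G_u$, and let $F_0$ be uniform on $[0,S]$. Suppose that $\delta\in[1/4,1/2]$ and $cS\ge3/4$. As a function of $cz$, the objective $D_{\delta,c}$ is nondecreasing up to $0$, affine on $[0,1-\delta]$, and nonincreasing afterwards. Comparing the two endpoints gives
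$$
L(\delta,c)=1-(1-\delta)\min\{1+u,\,1/(cS)\}. \tag{11}
$$

**Proof of Proposition 1.** (a) Let $F_1=N(0,1)$ and $F_0=N(0,4)$. By Appendix A.5, both assumptions hold, and $D=D_{0,1}$ has a unique nondegenerate maximizer $z^*$. Take a smooth $\chi\ge0$ supported on $[1,3]$ with $\chi(2)=1$. Set $\hat F_0=F_0$ and
$$
\hat F_1(y)=F_1(y)+3\|D''\|_\infty h^2\chi\big((y-z^*)/h\big).
$$
For small $h>0$ this is a smooth CDF, and $\varepsilon^2=H^2\asymp h^3$. By Taylor's theorem, $\hat D(z^*+2h)>D(z^*)$. Outside the bump, $\hat D=D\le D(z^*)$. Hence $\hat z\in[z^*+h,z^*+3h]$ and $r\asymp h^2\asymp\varepsilon^{4/3}$. By Lemma 1, the bias equals $-r$.

(b) Let $X=S$ have a smooth density that is supported on $[7/8,9/8]$ and positive at $1$. Let $F_1=G_0$, and let $F_0$ be uniform on $[0,S]$. By (11), $\bar L$ is smooth near $[5/16,7/16]\times\{1\}$, so Assumption 2 holds for every $s$.

Set $\hat F_1=G_{-h}$ on the event $\{h/2\le1-1/S<h\}$, and let all other estimates be exact. This event has probability of order $h$, so $\varepsilon^2\asymp h^3$. On the event, $D_{\delta,1}$ increases on $[0,1-\delta]$ while $\hat D_{\delta,1}$ decreases there. Thus $z^*=1-\delta$, $\hat z=0$ and $r=(1-\delta)(1-1/S)\ge h/4$. It follows that $\mathbb E r\gtrsim h^2\asymp\varepsilon^{4/3}$ for every $\delta$ in the support of $\mu$. ∎

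**Proof of Theorem 3.** *Construction.* Let $q=1$ if $V$ is constant and $q=2$ if $V=X$. Let $X=(X_1,X_2)$ be uniform on $[0,1]^2$, and put
$$
h=\varepsilon^{2/(s+1)}/16,\qquad p=h^{q(s-1)}/2,\qquad \mathcal A=\{X_1\le p\}.
$$
In all distributions below, $F_1=G_{u(X)}$ and $F_0$ is uniform on $[0,S]$. Here $1/S=1+h/2$ on $\mathcal A$ and $1/S=5/4$ elsewhere.

The model $\mathcal G$ consists of all $[0,1]$-valued nondecreasing functions of $\delta$. If $q=2$, they may also depend on $\mathbb 1_{\mathcal A}$. Thus $g_*$ is the mean of $L(\cdot,1\mid X)$, taken within the two subgroups if $q=2$.

The null distribution $\mathbb P_0$ has $\pi=1/2$ and $u=0$. We let $\hat\eta$ be its nuisance functions.

Divide $[0,1]$ into $N$ equal cells. Given signs $\zeta\in\{\pm1\}^N$, let $\sigma=\sigma(X_2)$ equal $\zeta_i$ on the first half of cell $i$ and $-\zeta_i$ on the second half. We consider two families of alternatives, each agreeing with $\mathbb P_0$ except as stated:

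- (I) On $\mathcal A$, set $u=h\sigma$.
- (II) Off $\mathcal A$, set $\pi=(1+\rho\sigma)/2$ and $u=(\sigma-\rho)\varepsilon/16$.

*Nuisance errors.* In (I), $\|\mathbb E[H^2\mid V]\|\le3p^{1/q}h^2\le3h^{s+1}\le\varepsilon^2$. In (II), $H^2\le3(3\varepsilon/32)^2\le\varepsilon^2$ and $|\pi-\hat\pi|\le\rho/2$. So (1) holds in both families.

*Smoothness.* Fix $x$ and $\delta\in[5/16,7/16]$. At $c=1$, the two entries of the minimum in (11) differ by at least $h/2$ on $\mathcal A$, and by at least $1/8$ elsewhere. Hence $t\mapsto L(\delta+t_1,1+t_2\mid x)$ coincides with a single smooth branch of (11) for $|t|_\infty\le h/8$ on $\mathcal A$, and for $|t|_\infty\le1/16$ elsewhere. Derivatives of each order of these branches are uniformly bounded. In addition, $L$ is uniformly Lipschitz on $|t|_\infty\le1/2$ by case (i) of Appendix A.5.

Subtract the Taylor polynomial of degree $\lceil s\rceil-1$ of that branch. The difference is $O(|t|_\infty^s)$ inside the stated neighborhood and $O(|t|_\infty)$ outside it. It is therefore at most $C_sh^{1-s}|t|_\infty^s$ on $\mathcal A$ and $C_s|t|_\infty^s$ elsewhere. Assumption 2 follows with constant $C_s(1+p^{1/q}h^{1-s})\le2C_s$.

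*Separation.* The sign $\sigma$ is balanced and independent of $X_1$, so within each family $g_*$ does not depend on $\zeta$. By (11), $L(\delta,1\mid x)=\delta$ under $\mathbb P_0$.

In (I), the mean of $L$ on $\mathcal A$ is $\delta+(1-\delta)h/4$. Thus $g_*$ moves by at least $p^{1/q}h/8\ge h^s/16$ in norm.

In (II), the mean of $L$ off $\mathcal A$ is $\delta+(1-\delta)\rho\varepsilon/16$. Since $p\le1/2$, $g_*$ moves by at least $\rho\varepsilon/64$.

*Indistinguishability.* In both families, averaging the conditional law of $(A,Y)$ over $\sigma=\pm1$ gives that of $\mathbb P_0$. For (I), this holds because $G_u$ is affine in $u$. For (II), we also use $\sum_{\sigma}(1+\rho\sigma)(\sigma-\rho)=0$.

Draw $\zeta$ uniformly. If the $n$ observed values of $X_2$ lie in distinct cells, their signs are independent and uniform. On this event, the mixture of the $n$-sample laws coincides with $\mathbb P_0^{\otimes n}$. Their total variation distance is thus at most $n^2/N$.

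By Le Cam's two-point argument, every estimator has maximal risk at least $(1-n^2/N)/2$ times the separation. Letting $N\to\infty$ and taking the better of the two families gives the lower bound $\frac12\max\{h^s/16,\ \rho\varepsilon/64\}$. ∎

### A.5 Examples for the assumptions

**Assumption 1.** The bound on $|Q|$ says that the tails are subexponential. For the condition on $Q'$, note that on each window $[v-\langle v\rangle/2,v+\langle v\rangle/2]$, both the rank and one minus the rank vary by a factor of at most three.

- If $f$ lies between $f_{\min}>0$ and $f_{\max}$ on an interval and vanishes elsewhere, take $K=f_{\max}/f_{\min}$.
- If $f$ is log-concave, then $1/Q'=f\circ Q$ is positive and concave, so $K=3$.
- An increasing bi-Lipschitz transformation multiplies $K$ by at most the ratio of its upper and lower Lipschitz constants.
- Suppose that $F(1-F)|f'|/f^2\le\gamma$, the condition of Csörgő and Révész [16]. Then $|(\log Q')'(v)|\le\gamma/(v(1-v))$, so $K=9^\gamma$. Finite normal mixtures satisfy this, because the ratio is continuous and tends to one in both tails.

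**Assumption 2.** Since $0\le L\le1$, it suffices to check the expansion for small $t$.

(i) With $y=cz+\delta$, the partial derivatives of $D_{\delta,c}(z)$ in $\delta$ and $c$ are $f_1(y)$ and $(y-\delta)f_1(y)/c$. They are bounded uniformly in $z$, so the maximum $L$ is Lipschitz.

(ii) For $c$ near one, $D'_{\delta,c}$ is the difference of two normal densities with different variances. It has exactly two zeros, both simple. Since $D_{\delta,c}(\pm\infty)=0$, the maximizer is unique and nondegenerate. By the implicit function theorem, $L$ is smooth in $(\delta,c)$ and in the parameters. Compactness makes the Taylor expansion uniform.

(iii) Let $U$, $S>0$ and $W$ be functions of $X$, with $V$ a function of $W$. Suppose that
$$
F_1(y\mid X)=\tilde F_1(y-U\mid W),\qquad F_0(z\mid X)=\tilde F_0(z/S\mid W).
$$
Suppose also that, given $W$, the pair $(U,\log S)$ has a density whose derivatives up to order $\lceil s\rceil$ are uniformly bounded in $L_1$.

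Then $L(\delta,c\mid X)$ is a $[0,1]$-valued function of $(\delta-U,\ \log c+\log S,\ W)$. Its conditional mean given $W$ is therefore a convolution in $(\delta,\log c)$, with uniformly bounded derivatives up to order $\lceil s\rceil$. Taylor's theorem and averaging given $V$ yield Assumption 2, whatever the shapes $\tilde F_0$ and $\tilde F_1$. ∎
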